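\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{tr}}

\title{\bf Typical Likelihood Geometry of \\ Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For large $n$ and almost all data, the log-likelihood function of a determinantal point process on $n$ items has exactly $3^m$ positive-definite critical points, of which $2^m$ are local maxima. Here $m$ is the number of negatively correlated pairs. For data in the model, the conjecture of Brunel, Moitra, Rigollet and Urschel fails for every kernel with a block of size at least three. Almost all kernels with off-diagonal entries at most a small constant times $n^{-1/2}$ have $2^{\Omega(n^2)}$ spurious local maxima. When the entries have comparable size, gradient ascent from a random start ends at a spurious maximum with high probability.
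\end{abstract}

\section{Introduction}

A determinantal point process (DPP) is a random subset of $[n]=\{1,\ldots,n\}$ whose elements repel one another. Such processes model diversity in machine learning, and they are usually fitted by climbing the likelihood function \cite{GKFT,KT}. This article describes what such a climb encounters in the typical case.

A positive-definite symmetric $n\times n$ matrix $\Theta$ gives the subset $I\subseteq[n]$ the probability $p_I=\det(\Theta_I)/\det(\Theta+\Id)$. These distributions form the model $\mathcal M_n$ in the simplex $\Delta_{2^n-1}$. Two matrices give the same distribution if and only if they differ by a \emph{switching} $\Theta\mapsto D\Theta D$, where $D$ is diagonal with entries $\pm1$ \cite[(2.4)]{BMRU}. We normalize the data to be a point $u\in\Delta_{2^n-1}$. The log-likelihood function is then
\[
L_u(\Theta)\,=\,\sum_{I\subseteq[n]}u_I\log\det(\Theta_I)-\log\det(\Theta+\Id).
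\]

Brunel, Moitra, Rigollet and Urschel \cite{BMRU} studied data $u\in\mathcal M_n$. A \emph{partial decoupling} of $u$ keeps the marginals of $u$ on the parts of a set partition and makes the parts independent. They showed that partial decouplings are critical points of $L_u$, and they conjectured that there are no others. This would have ruled out \emph{spurious} local maxima, that is, local maxima that are not global.

Friedman, Sturmfels and Zubkov \cite{FSZ} refuted the conjecture by an example with $n=3$. They also expressed the number of complex critical points for generic $u$ in terms of ML degrees. Only the positive-definite ones matter in statistics, and those they counted numerically in examples. From now on, \emph{critical point} means positive-definite critical point, and its \emph{index} is the number of positive eigenvalues of the Hessian.

\begin{example}[$n=3$]\label{ex:three}
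The counterexample in \cite[Example 2.1]{FSZ} has $20$ fully supported critical points and $7$ with a block structure. The total is $27=3^3$, which is also the number of graphs on three vertices with a sign on each edge. Of these signed graphs, $20$ are connected ($8$ triangles and $12$ paths) and $7$ are not. We shall see that signed graphs index the critical points for almost all data when $n$ is large.
\end{example}

Our results are arranged as follows. Section~\ref{sec2} shows that the counterexample of \cite{FSZ} is no exception. The conjecture fails for \emph{every} DPP that is not a product of processes on one or two items (Theorem~\ref{thm:every}).

Section~\ref{sec3} finds all critical points for all data outside an exponentially small fraction of the simplex (Theorem~\ref{thm:almostall}). If $m$ pairs of items are negatively correlated, then there are exactly $3^m$ critical points, and $\binom mj2^{m-j}$ of them have index $j$. This is a positive-definite counterpart to the complex count in \cite[Theorem 3.1]{FSZ}.

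Sections~\ref{sec4} and~\ref{sec5} treat DPPs with off-diagonal kernel entries of size $\beta/\sqrt n$, where $\beta$ is a small constant. Up to this constant, that is the largest possible size for a dense kernel. Almost every such DPP has $2^{\Omega(n^2)}$ spurious local maxima, at a distance from the truth that does not shrink with $n$ (Theorem~\ref{thm:typical}). If the entries have comparable size, then almost every sign pattern carries a spurious local maximum, and gradient ascent keeps the random signs it was started with (Theorem~\ref{thm:ascent}).

Maximizing $L_u$ is NP-hard for worst-case data \cite{GJWX}. For projection DPPs, which lie on the boundary of $\mathcal M_n$, Friedman \cite{Fri} obtains a local maximum from each sign vector of Pl\"ucker coordinates. There the maxima are separated by zeros of the likelihood, and no such zeros exist inside $\mathcal M_n$. Hu and Shi \cite{HS} report trapped iterations in small experiments. Anzai and Hino \cite{AH} study the best approximation of a distribution by a DPP, including a local analysis near independence. That $L_u$ degenerates to fourth order at block diagonal kernels was found in \cite[Theorem 10]{BMRU}, and it is the origin of our cubic equations. Theorem~\ref{thm:ascent} is in the spirit of the results of \cite{JZBWJ} on Gaussian mixtures.

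\section{Mountain Passes}\label{sec2}

We begin with the coordinates used throughout. The \emph{kernel} of a DPP is $K=\Theta(\Theta+\Id)^{-1}$. It ranges over the symmetric matrices with eigenvalues in $(0,1)$. Its \emph{blocks} are the connected components of the graph of its nonzero entries. The entry $K_{ii}$ is the probability that $i\in I$, and $p_I=|\det(K-\Id_{[n]\setminus I})|$, where $\Id_J$ is the diagonal indicator matrix of $J$ \cite[Section 3.1]{BMRU}. Let $k_i=\sum_{I\ni i}u_I$ be the marginals of the data. We assume $0<k_i<1$. The next lemma refines \cite[Proposition 13]{BMRU}.

\begin{lemma}\label{lem:slice}
The critical points of $L_u$ are those of its restriction to the slice $\{K_{ii}=k_i\text{ for all }i\}$. Restriction changes neither the index nor the nullity.
\end{lemma}

\begin{proof}
Let $h\in\RR^n$ act by multiplying row and column $i$ of $\Theta$ by $\exp(h_i/2)$. Each orbit is an exponential family. Along it, the gradient of $L_u$ is $(k_i-K_{ii})_i$. The Hessian is minus the covariance matrix of the indicators $1_{i\in I}$, so it is negative-definite. Hence all critical points lie on the slice, and the orbits are transversal to the slice. In local coordinates given by $h$ and a point of the slice, $\partial L_u/\partial h$ vanishes along $h=0$. So the Hessian at a critical point is block diagonal, with a negative-definite block for $h$.
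\end{proof}

Let $\nu$ be the product distribution with marginals $k_i$. Put $v_i=k_i(1-k_i)$ and $\xi_i(I)=(1_{i\in I}-k_i)/\sqrt{v_i}$. Under $\nu$, the $\xi_i$ are independent with mean $0$ and variance $1$. We write $\Xi=\mathrm{diag}(\xi_i)$ and $\xi^J=\prod_{j\in J}\xi_j$. A point of the slice is encoded by the symmetric matrix $A$ with zero diagonal and $A_{ij}=K_{ij}/(v_iv_j)^{1/4}$. Factoring the diagonal out of $K-\Id_{[n]\setminus I}$ gives
\begin{equation}\label{eq:density}
p_I=\nu_I\,f_A(I),\qquad\text{where}\quad f_A=\det(\Id+\Xi A)=\sum_{J\subseteq[n]}\det(A_J)\,\xi^J .
\end{equation}
Up to an additive constant, $L_u$ restricts to $\ell(A)=\EE_u\log f_A$. Its derivatives are
\begin{equation}\label{eq:derivs}
d\ell(H)=\EE_u\tr(RH),\quad d^2\ell(H,H)=-\EE_u\tr(RHRH),\quad\text{where } R=(\Xi^{-1}+A)^{-1}.
\end{equation}

\begin{theorem}\label{thm:every}
Let $u\in\mathcal M_n$ be any DPP whose kernel has a block of size at least three. Then $L_u$ has a critical point that is not a partial decoupling of $u$.
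\end{theorem}

\begin{proof}
If $A$ is block diagonal then so is $R$. By (\ref{eq:derivs}), such an $A$ is critical once each block is critical for its marginal of $u$. We may thus assume that $n\ge3$ and that the matrix $A^*$ of $u$ has a single block.

We claim that every partial decoupling other than $u$ has index at least two. After a switching, its matrix $A$ arises from $A^*$ by erasing the entries between different blocks of $A$. If $A=0$, then the Hessian is $2\sum_{i<j}(A^*_{ij})^2H_{ij}^2$, of index at least $n-1$. Otherwise choose a block $B$ of $A$ with $|B|\ge2$, and $i\notin B$ with $a=A^*_{B,i}\neq0$. For $z\in\RR^B$ and $H=e_iz^T+ze_i^T$,
\[
d^2\ell(H,H)=-2\,\EE_u[R_{ii}\cdot z^TR_Bz].
\]

Adding an item $j$ to $I$ raises $\xi_j^{-1}$ by some $t>0$ and changes the sign of $\det(\Xi^{-1}+A)$. Hence $1+tR_{jj}<0$. By the Sherman--Morrison formula, $R$ changes by a positive multiple of $Re_je_j^TR$. So $z^TR_Bz$ is an increasing function of $I\cap B$. For small $\epsilon>0$, likewise $R_{ii}-\epsilon\xi_i$ is an increasing function of $I\setminus B$. Under a DPP, increasing functions of disjoint sets of items have nonpositive covariance \cite{Lyo}.

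Next, $\EE_\nu\det(\Id+\Xi_B(A_B+s\,aa^T+t\,zz^T))=1$ for all $s,t$. The coefficients of $t$ and $st$ give $\EE_u[z^TR_Bz]=0$ and $\EE_u[(a^TR_Ba)(z^TR_Bz)]=\EE_u(a^TR_Bz)^2$. The marginal of $u$ on $B\cup\{i\}$ has density $f_{A_B}\cdot(1-\xi_i\,a^TR_Ba)$. Altogether,
\[
d^2\ell(H,H)\,\ge\,-2\epsilon\,\EE_u[\xi_i\,z^TR_Bz]\,=\,2\epsilon\,\EE_u(a^TR_Bz)^2 .
\]
The last quadratic form in $z$ has rank at least two, unless all vectors $R_B(I)a$ are multiples of one vector $w$. In that case all vectors $(\Xi_B^{-1}+A_B)w$ are multiples of $a$. This forces $w$ to be a multiple of some $e_j$ with $A_Be_j=0$, which is impossible because $B$ is connected. The claim follows.

Suppose that all critical points are partial decouplings. Then there are finitely many. The $2^{n-1}$ switchings of $A^*$ are nondegenerate maxima \cite[Theorem 8]{BMRU}. The slice is convex, and $\ell\to-\infty$ at its boundary, since $p_\emptyset\, p_{[n]}=\det(\Id-K)\det(K)$ vanishes there. A $C^2$-small perturbation near the remaining critical points turns $\ell$ into a proper Morse function. It has several critical points of index $0$ and none of index $1$. The slice is then homotopy equivalent to a cell complex with several vertices and no edges, contradicting its connectedness.
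\end{proof}

\section{Signed Graphs}\label{sec3}

We now allow arbitrary data. For a pair $e=\{i,j\}$, let $\gamma_e=-\EE_u[\xi_i\xi_j]$ be minus the correlation coefficient of the two items. The \emph{repulsion graph} $G_u$ consists of the pairs with $\gamma_e>0$, and $m$ denotes its number of edges. A \emph{signed subgraph} assigns to each pair a number $\sigma_e\in\{-1,0,1\}$, with $\sigma_e=0$ outside $G_u$. We call $u$ \emph{tame} if $\ell$ has exactly one critical point $\hat A$ with
\begin{equation}\label{eq:box}
\bigl|\hat A_e-\sigma_e\sqrt{|\gamma_e|}\,\bigr|\,\le\,\tfrac1{10}\sqrt{|\gamma_e|}\qquad\text{for all }e
\end{equation}
for each signed subgraph $\sigma$, there are no other critical points, and each $\hat A$ is nondegenerate of index $\#\{e\in G_u:\sigma_e=0\}$.

\begin{theorem}\label{thm:almostall}
For large $n$, all $u\in\Delta_{2^n-1}$ outside a set of relative volume $2^{-n/7}$ are tame. For these data, $L_u$ has exactly $3^m$ critical points, and exactly $2^m$ of them are local maxima.
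\end{theorem}

The map $I\mapsto I\triangle\{i\}$ preserves the volume on the simplex and negates all $\gamma_{ij}$ with this $i$. So the signs of the $\gamma_e$ are fair and pairwise independent, and $m=(\frac14+o(1))n^2$ for almost all $u$. For tame data, a switching that fixes $\sigma$ also fixes $\hat A$. Hence the blocks of $\hat A$ are the connected components of $\sigma$. In particular, the blocks of the maximum likelihood estimate are the connected components of $G_u$.

We deduce Theorem~\ref{thm:almostall} from a deterministic criterion. A \emph{test} is an event $\{I:p_I>t\,p'_I\}$ with $p,p'\in\mathcal M_n$ and $t>0$. Such events are familiar from density estimation \cite{Yat}. Comparing two product distributions shows that each cylinder $\{I:I\cap U=J\}$ is a test.

From now on we fix $\kappa\ge2$ and assume $1/\kappa\le k_i\le1-1/\kappa$. Thus $\kappa^{-1/2}\le|\xi_i|\le\kappa^{1/2}$. The positive constants $C$ and $c$, and those implicit in $O(\cdot)$, depend only on $\kappa$. They may change from line to line. The symbol $\|\cdot\|$ denotes the spectral norm.

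\begin{theorem}\label{thm:tame}
There is a constant $C_0=C_0(\kappa)$ with the following property. Let $0<\varepsilon\le n^{-14}/C_0$. If $|u(E)-\nu(E)|\le\varepsilon$ for all tests $E$, and $|\gamma_e|\ge C_0\,n\,\varepsilon^{4/3}$ for all pairs $e$, then $u$ is tame.
\end{theorem}

\begin{example}[Data in the model]
Let $u$ be the DPP with $A^*=tB$, where $B$ is fixed and has no zeros off the diagonal. Then $\gamma_e=t^2B_e^2$, and by (\ref{eq:density}) we can take $\varepsilon$ proportional to $t^2$. So $u$ is tame for small $t\ne0$. There are exactly $3^{\binom n2}$ critical points, and the local maxima form $2^{\binom{n-1}2}$ distributions. The partial decouplings correspond to disjoint unions of cliques that carry the signs of $B$, up to switching. For $n=3$ we recover the numbers in Example~\ref{ex:three}.
\end{example}

\begin{example}
Some hypothesis on $u$ is needed. The data $\frac1{32}(1,5,5,5,5,5,5,1)$ in \cite[Example 4.3]{FSZ} have $4\cdot11=44$ fully supported critical points.
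\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Let $A$ be any critical point, and write $f=f_A$. The first step is to show that $A$ is close to $0$. For $U\subseteq[n]$, let $f_{-U}$ be the density obtained by erasing the rows and columns $U$ of $A$. By (\ref{eq:density}), it is the $\nu$-average of $f$ over the items in $U$. Hence $y_i=f/f_{-i}$ lies in $(0,\kappa]$, and $y_i=1+\xi_i\alpha_i$, where $\alpha_i$ does not depend on item $i$.

Multiplying row and column $i$ of $A$ by $\sqrt t$ turns $f$ into $tf+(1-t)f_{-i}$. The derivative of $\ell$ at $t=1$ vanishes, so $\EE_u[1/y_i]=1$. On $(0,\kappa]$ we have
\[
1/y\,\ge\,\psi(y):=1-(y-1)+(y-1)^2/\kappa\qquad\text{and}\qquad|\psi'(y)|\le3 .
\]
The events $\{y_i>t\}$ are tests. Integrating over $t$ gives $\EE_\nu\psi(y_i)\le\EE_u\psi(y_i)+3\kappa\varepsilon\le1+3\kappa\varepsilon$. This says $\EE_\nu\alpha_i^2\le3\kappa^2\varepsilon$.

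Changing one item changes $\nu_I$ by a factor of at most $\kappa$. So the $\nu$-mean of $\sum_i\alpha_i(I)^2+\sum_{i,j}\alpha_i(I\triangle\{j\})^2$ is $O(n^2\varepsilon)$. Fix one set $I$ at which this sum is $O(n^2\varepsilon)$. Then $f(I')/f(I)=1+O(n\sqrt\varepsilon)$ whenever $|I\triangle I'|\le2$. Jacobi's formula for the minors of an inverse matrix gives
\[
R_{ii}=\xi_i\,f_{-i}/f\qquad\text{and}\qquad R_{ii}R_{jj}-R_{ij}^2=\xi_i\xi_j\,f_{-\{i,j\}}/f .
\]
At our set $I$, both $R_{ii}-\xi_i$ and $R_{ij}^2$ are therefore $O(n\sqrt\varepsilon)$. Since $A=R^{-1}-\Xi^{-1}$, we obtain
\begin{equation}\label{eq:apriori}
\|A\|\,\le\,Cn^{3/2}\varepsilon^{1/4}\,\le\,C\,C_0^{-1/4}n^{-2}.
\end{equation}

The second step is to expand the likelihood equations. Put $\mu=\max_e|A_e|$, and suppose $n\mu\sqrt\kappa\le\frac12$. For $e=\{i,j\}$, the series $R=\sum_d(-\Xi A)^d\,\Xi$ writes $R_{ij}$ as a sum over walks from $i$ to $j$. At most $n^{d-1}$ walks have length $d$. Under $\nu$, a walk contributes only if none of its vertices is visited exactly once. For $d\le4$ this leaves only the walk $i,j,i,j$. Since cylinders are tests, the moments of $\xi$ of order at most five under $u$ and $\nu$ differ by $O(\varepsilon)$. Thus $|\gamma_e|\le C\varepsilon$, and
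\[
\tfrac12\,\partial\ell/\partial A_e\,=\,\EE_uR_{ij}\,=\,q_e(A_e)+r_e(A),\qquad\text{where}\quad q_e(x)=\gamma_ex-x^3,
\]
\[
|r_e|\le C(n\varepsilon\mu^2+n^4\mu^5)\qquad\text{and}\qquad\sum_{e'}|\partial r_e/\partial A_{e'}|\le C(n\varepsilon\mu+n^4\mu^4).
\]
At a critical point, the equation for a largest entry gives $\mu^3\le C(\varepsilon\mu+n^4\mu^5)$. If $C_0$ is large, then (\ref{eq:apriori}) yields $\mu\le C\sqrt\varepsilon$. We enlarge this cube so that it contains all the boxes (\ref{eq:box}). It still lies in the slice. On the cube, for large $C_0$,
\begin{equation}\label{eq:small}
|r_e|\le Cn\varepsilon^2\le\frac{|\gamma_e|^{3/2}}{100}\qquad\text{and}\qquad\sum_{e'}|\partial r_e/\partial A_{e'}|\le Cn\varepsilon^{3/2}\le\frac{|\gamma_e|}{100}.
\end{equation}

Finally we count. The real roots of $q_e$ are the allowed values of $x_e=\sigma_e\sqrt{|\gamma_e|}$. At distance at least $\sqrt{|\gamma_e|}/10$ from all of them, $|q_e|\ge|\gamma_e|^{3/2}/20$. So every critical point lies in a box (\ref{eq:box}). On that box, $|q_e'(A_e)/q_e'(x_e)-1|\le\frac13$ and $|q_e'(x_e)|\ge|\gamma_e|$. By (\ref{eq:small}), the map $A_e\mapsto A_e-(q_e(A_e)+r_e(A))/q_e'(x_e)$ sends the box into itself and contracts the maximum norm. Hence the box contains exactly one critical point. The Hessian there is strictly diagonally dominant, so its inertia is given by the signs of the $q_e'(x_e)$. Such a sign is positive exactly when $\gamma_e>0$ and $\sigma_e=0$.
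\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:almostall}]
Any $s$ real polynomials of degree at most $d$ in $r\le s$ variables have at most $(50ds/r)^r$ sign patterns \cite[Theorem 6.2.1]{Mat}. Applied to the $2^n$ polynomials $\det(\Theta_I)-t\det(\Theta'_I)$, this shows that there are $2^{O(n^3)}$ tests.

A uniform point of the simplex is $u_I=g_I/\sum_Jg_J$, with independent standard exponential variables $g_I$. By the Chernoff bound, $|\sum_{I\in E}(g_I-1)|$ exceeds $n^22^{n/2}$ with probability at most $2\exp(-n^4/8)$. So, except with probability $4^{-n}$, the distribution $u$ agrees with the uniform one up to $3n^22^{-n/2}$ on all tests. In particular $|k_i-\frac12|\le3n^22^{-n/2}$. The first hypothesis of Theorem~\ref{thm:tame} then holds with $\kappa=3$ and $\varepsilon=n^42^{-n/2}$.

Fix a pair $e$, and let $G_{00},G_{01},G_{10},G_{11}$ be the sums of the $g_I$ over its four cylinders. These are independent gamma variables of shape $2^{n-2}$, with densities $O(2^{-n/2})$. On the event above, $|\gamma_e|\le s$ implies $|G_{11}-G_{01}G_{10}/G_{00}|\le Cs2^n$. The latter has probability $O(s2^{n/2})$. Take $s=C_0n\varepsilon^{4/3}$ and sum over $e$. The second hypothesis fails with probability $O(n^92^{-n/6})$.
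\end{proof}

\section{Dense Kernels}\label{sec4}

The data in Section~\ref{sec3} are close to independent as far as tests can tell. We now return to data in the model, with a dependence that does not fade as $n$ grows. Every kernel satisfies $\sum_jK_{ij}^2\le1$, so the natural scale for a dense kernel is $n^{-1/2}$. Given $\beta>0$ and a symmetric matrix $X$ with zero diagonal, let $p(X)$ be the DPP with marginals $k_i$ and matrix $A=\beta X/\sqrt n$. For instance, if all $k_i=\frac12$, then its kernel is $\frac12(\Id+\beta X/\sqrt n)$.

In the next two theorems, $\beta$ is any positive constant below a threshold that depends only on $\kappa$, and $n$ is large in terms of $\kappa$ and $\beta$.

\begin{theorem}\label{thm:typical}
Draw $a$ uniformly from the cube $[-1,1]^{\binom n2}$. With probability tending to one, $u=p(a)$ lies in $\mathcal M_n$, and $L_u$ has at least $2^{cn^2}$ nondegenerate local maxima with distinct distributions. Each of them is at total variation distance at least $c\beta^3$ from $u$.
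\end{theorem}

By \emph{gradient ascent} we mean the gradient flow of $L_u$ in the coordinates $X$. The diagonal of the kernel is held at the value that it has at every critical point.

\begin{theorem}\label{thm:ascent}
Let $u=p(a)$, where $1/\kappa\le|a_{ij}|\le1$ for all $i\ne j$ and $\|a\|\le\kappa\sqrt n$. For all but a fraction $2^{-n}$ of the sign patterns $\sigma\in\{\pm1\}^{\binom n2}$, gradient ascent started at $X=\sigma$ converges to a nondegenerate local maximum of $L_u$ with sign pattern $\sigma$. This maximum is at total variation distance at least $c\beta^3$ from $u$. In particular, the spurious local maxima form at least $(1-2^{-n})\,2^{\binom{n-1}2}$ distributions.
\end{theorem}

\begin{example}
Theorem~\ref{thm:ascent} applies to every symmetric conference matrix $a$, since $\|a\|=\sqrt{n-1}$. It also applies to almost every sign matrix. These DPPs are easy to learn from moments: pairs determine $|a_{ij}|$ and triples determine $a_{ij}a_{jk}a_{ki}$ \cite{UBMR}. The obstacle is the shape of the likelihood function.
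\end{example}

Two difficulties arise. First, the matrix $(|A_{ij}|)$ has norm of order $\sqrt n$, so the sum over walks in Section~\ref{sec3} does not converge absolutely. Second, a small relative change in the entries of $A$ can push the kernel out of the model. We resolve the first difficulty here and the second in Section~\ref{sec5}.

We may assume $\kappa\ge100$. Let $\mathcal C$ be the convex set of all $X$ with $|X_e|\le2$ and $\|X\|\le\kappa\sqrt n$. For small $\beta$, we have $p(X)\in\mathcal M_n$ for all $X\in\mathcal C$. We write $\|\cdot\|_q$ for the norm in $L^q(\nu)$. Hypercontractivity \cite[Theorem 10.21]{OD} gives $\|P\|_q\le(q\kappa)^{d/2}\|P\|_2$ for $q\ge2$ and multilinear polynomials $P(\xi)$ of degree $d$. By Hadamard's inequality, the part $f_A^{(d)}$ of degree $d$ in (\ref{eq:density}) satisfies $\|f_A^{(d)}\|_2^2\le\binom nd(4d\beta^2/n)^d$. Hence
\begin{equation}\label{eq:levels}
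f_A^{(1)}=0\qquad\text{and}\qquad\|f_A^{(d)}\|_{48}\le(C\beta)^d .
\end{equation}
The same bounds hold for all principal submatrices of $A$.

As in the cavity method of random matrix theory, we condition on all but a few items. Let $|U|\le4$, $V=[n]\setminus U$ and $f_V=f_{A_V}$. Taking a Schur complement gives $f_A=f_V\cdot\det(\Id+\Xi_UN)$, where
\[
N\,=\,A_U-A_{UV}(\Xi_V^{-1}+A_V)^{-1}A_{VU}\,=:\,\frac{\beta}{\sqrt n}\,(X_U+\beta Z).
\]
The matrix $Z$ depends neither on $X_U$ nor on the items in $U$. We always have $\|N\|\le C\beta$. For $i,j\in U$, possibly equal, put $Y_{ij}=-n^{-1/2}\sum_{k\in V}X_{ik}X_{kj}\,\xi_k$.

\begin{lemma}\label{lem:cavity}
For $X\in\mathcal C$ we have $\|f_V-1\|_{48}\le C\beta^2$, $\ \|Y_{ij}\|_{48}\le C$ and $\|Z_{ij}-Y_{ij}\|_{12}\le C\beta$.
\end{lemma}

\begin{proof}
The first two bounds follow from (\ref{eq:levels}) and hypercontractivity. Next we bound $1/f_V$. The polynomial $g(z)=\det(\Id+z\,\Xi_VA_V)$ has $g(0)=1$ and no zeros in the disc $|z|\le3$. Let $M$ be the maximum of $|g|$ on that disc. Harnack's inequality for the harmonic function $\log M-\log|g|\ge0$ gives $\log M-\log g(1)\le2\log M$. So $1/f_V\le M\le\sum_d3^d|f_V^{(d)}|$, and therefore $\|1/f_V\|_{24}\le2$.

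Expanding a bordered determinant gives
\[
\frac{\beta^2}{\sqrt n}\,Z_{ij}\,f_V\,=\,\sum_{\emptyset\ne J\subseteq V}\xi^J\det\begin{pmatrix}0&A_{iJ}\\A_{Jj}&A_J\end{pmatrix}.
\]
The part of degree one is $\beta^2Y_{ij}/\sqrt n$. By Hadamard's inequality, the part of degree $d$ has squared $L^2$ norm at most $\binom nd(4(d+1)\beta^2/n)^{d+1}\le(C\beta)^{2d+2}/n$. Hence $\|Z_{ij}f_V-Y_{ij}\|_{24}\le C\beta$. The first two bounds now give $\|(Z_{ij}-Y_{ij})f_V\|_{24}\le C\beta$, and H\"older's inequality completes the proof.
\end{proof}

For $X,a\in\mathcal C$ we put $A^*=\beta a/\sqrt n$ and rescale the log-likelihood for the data $p(a)$:
\[
\Phi(X,a)\,=\,\frac{n^2}{2\beta^4}\,\EE_\nu[f_{A^*}\log f_A].
\]
A star marks the objects built from $a$ instead of $X$. We write $\EE_*[\,\cdot\,]=\EE_\nu[f_V^*\,\cdot\,]$ and $\partial_e=\partial/\partial X_e$.

\begin{lemma}\label{lem:derivs}
There is a constant $C_1=C_1(\kappa)$ such that, for all $X,a\in\mathcal C$ and $e\ne e'$,
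\begin{equation}\label{eq:offdiag}
\Bigl|\frac{\partial^2\Phi}{\partial X_e\,\partial X_{e'}}\Bigr|,\ \Bigl|\frac{\partial^2\Phi}{\partial X_e\,\partial a_{e'}}\Bigr|\ \le\ C_1\,(\beta^2/n)^{|e\cup e'|-2}.
\end{equation}
For $U=e=\{i,j\}$, put $x=X_e+\beta Z_{ij}$, $\,y=a_e+\beta Z^*_{ij}$ and $\omega=(Z_{ii}-Z_{ii}^*)(Z_{jj}-Z_{jj}^*)$. Then, up to errors $O(\beta/\sqrt n)$,
\begin{equation}\label{eq:fine}
\partial_e\Phi=\EE_*[x(y^2-x^2-\beta^2\omega)]\qquad\text{and}\qquad\partial_e^2\Phi=\EE_*[y^2-3x^2-\beta^2\omega].
\end{equation}
In particular,
\begin{equation}\label{eq:crude}
\partial_e\Phi=X_e(a_e^2-X_e^2)+O(\beta)\qquad\text{and}\qquad\partial_e^2\Phi=a_e^2-3X_e^2+O(\beta).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(N,N^*)$ be the average of $\det(\Id+\Xi_UN^*)\log\det(\Id+\Xi_UN)$ over the items in $U$. Then
\[
\EE_\nu[f_{A^*}\log f_A]\,=\,\EE_*\log f_V+\EE_*\Psi(N,N^*).
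\]
The entries of $X_U$ and $a_U$ enter only as summands of $N$ and $N^*$. The function $\Psi$ is holomorphic and bounded on a polydisc whose radius depends only on $\kappa$. By Lemma~\ref{lem:cavity} and H\"older's inequality,
\begin{equation}\label{eq:moments}
\EE_*(\|N\|+\|N^*\|)^d\,\le\,C(\beta/\sqrt n)^d\qquad\text{for }d\le6 .
\end{equation}

Each monomial in the Taylor series of $\Psi$ comes from a collection of closed walks in $U$. If these visit $i$ exactly $d_i$ times, then the monomial has degree $\sum d_i$ and carries the factor $\prod\EE_\nu\xi_i^{d_i}$. It vanishes if some $d_i=1$. So every monomial that involves all of $U$ has degree at least $2|U|$. For $U=e\cup e'$, the relevant second derivatives of $\Psi$ thus vanish to order $2|U|-2$. Now (\ref{eq:moments}) gives (\ref{eq:offdiag}).

For $U=\{i,j\}$, put $g=\det(\Id+\Xi_UN)=(1+\xi_iN_{ii})(1+\xi_jN_{jj})-\xi_i\xi_jN_{ij}^2$. Then $\frac12\,\partial\Psi/\partial N_{ij}$ is the average of $-N_{ij}\,\xi_i\xi_j\,g^*/g$. The coefficient of $\xi_i\xi_j$ in the series $g^*/g$ equals
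\[
N_{ij}^2-(N_{ij}^*)^2+(N_{ii}-N_{ii}^*)(N_{jj}-N_{jj}^*).
\]
All other terms of $\partial\Psi/\partial N_{ij}$ have degree at least four. With (\ref{eq:moments}), this gives (\ref{eq:fine}). Lemma~\ref{lem:cavity} then gives (\ref{eq:crude}).
\end{proof}

The distance to the truth will be measured on triangles.

\begin{lemma}\label{lem:tv}
Let $X,a\in\mathcal C$. Suppose that $X_e^2-a_e^2=O(\beta)$ for all $e$, and that
\[
\sum_{i<j<k}(X_{ij}X_{jk}X_{ki}-a_{ij}a_{jk}a_{ki})^2\,\ge\,cn^3 .
\]
Then $p(X)$ and $p(a)$ have total variation distance at least $c'\beta^3$, with $c'=c'(\kappa)>0$.
\end{lemma}

\begin{proof}
The distance is $\frac12\|h\|_1$, where $h=f_A-f_{A^*}$. The part of degree three shows $\|h\|_2\ge c\beta^3$. The part of degree two has norm $O(\beta^3)$, so (\ref{eq:levels}) gives $\|h\|_4\le C\beta^3$. By H\"older's inequality, $\|h\|_1\ge\|h\|_2^3/\|h\|_4^2$.
\end{proof}

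\section{Gradient Ascent}\label{sec5}

By (\ref{eq:crude}), each entry $X_e$ moves in a double well with bottoms near $\pm a_e$. This holds only while $X$ stays in $\mathcal C$, and the errors $O(\beta)$ could add up to a matrix of norm $\beta n\gg\sqrt n$. We exclude this by showing that the trajectory depends weakly on each initial sign.

Here is the setting. Let $\sigma$ be a uniformly random sign pattern, and let $\circ$ denote the entrywise product. The true matrix $a^\sigma$ has entries in $[-1,1]$. It is either a fixed element of $\mathcal C$, or it is $\sigma\circ b$ for a fixed $b$. We also fix closed intervals $J_e\subseteq[-2,2]$, points $x^0_e\in J_e$ and numbers $\lambda_e\ge\beta^3$. Put $\mathcal B_\sigma=\{X\in\mathcal C:\sigma_eX_e\in J_e\text{ for all }e\}$. Let $Q$ be the matrix indexed by pairs that has zero diagonal and $Q_{ee'}=C_1(\beta^2/n)^{|e\cup e'|-2}/\lambda_e$ for $e\ne e'$.

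\begin{proposition}\label{prop:trap}
Suppose that $\|Q\|\le\frac12$, and that the following hold for all $e$ whenever $a^\sigma\in\mathcal C$ and $X\in\mathcal B_\sigma$:
\begin{enumerate}
\item[(a)] $\sigma_e\,\partial_e\Phi(X,a^\sigma)$ is positive if $\sigma_eX_e=\min J_e$, and negative if $\sigma_eX_e=\max J_e$;
\item[(b)] $\partial_e^2\Phi(X,a^\sigma)\le-\lambda_e$.
\end{enumerate}
Then, with probability at least $1-4^{-n}$, we have $a^\sigma\in\mathcal C$, and the flow $\dot X_e=\partial_e\Phi(X,a^\sigma)$ started at $\sigma\circ x^0$ converges to a nondegenerate local maximum in $\mathcal B_\sigma$.
\end{proposition}

\begin{proof}
By (a), the flow stays in $\mathcal B_\sigma$ as long as $\|X\|\le\kappa\sqrt n$. Let $\mathcal G_t$ be the set of $\sigma$ for which $a^\sigma\in\mathcal C$ and $\|X(s)\|\le70\sqrt n$ for all $s\le t$. Switching $\sigma$ switches the whole trajectory, so $\mathcal G_t$ is invariant under switching.

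We first compare the trajectories $X,X'$ of two patterns $\sigma,\sigma'\in\mathcal G_t$. Let $S$ be the set of pairs where the patterns differ, and put
\[
\delta_e\,=\,\sup_{s\le t}|X_e(s)-X'_e(s)|+|a_e^\sigma-a_e^{\sigma'}|\,\le\,6 .
\]
Let $e\notin S$. To pass from $(X,a^\sigma)$ to $(X',a^{\sigma'})$, first replace $X_e$ by $X_e'$. This happens inside $\mathcal B_\sigma$, so (b) applies. Then change all other coordinates along a segment in $\mathcal C\times\mathcal C$, where (\ref{eq:offdiag}) applies. For almost all $s\le t$ we obtain
\[
\tfrac{d}{ds}|X_e-X'_e|\,\le\,-\lambda_e|X_e-X'_e|+\lambda_e(Q\delta)_e .
\]
Since $X_e(0)=X'_e(0)$, this gives $\delta_e\le(Q\delta)_e$. Thus $\delta\le6\cdot1_S+Q\delta$ entrywise. Iterating, we find $\delta\le6(\Id-Q)^{-1}1_S$.

Fix a unit vector $z\in\RR^n$, and put $\varphi(\sigma)=z^TX(t)z=\sum_e\zeta_eX_e(t)$. Here $\zeta_{ij}=2z_iz_j$, so $\sum\zeta_e^2\le2$. Let $\rho=6(\Id-Q^T)^{-1}(|\zeta_e|)_e$. We have shown that
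\[
|\varphi(\sigma)-\varphi(\sigma')|\le\sum_{e\in S}\rho_e\quad\text{on }\mathcal G_t,\qquad\text{and}\qquad\sum_e\rho_e^2\le288 .
\]
A Lipschitz function extends with the same constant, so we extend $\varphi$ to all sign patterns, keeping this inequality. The bounded differences inequality \cite{McD} gives
\[
\Pr(|\varphi-\EE\varphi|\ge r)\,\le\,2\exp(-r^2/144).
\]

Suppose that $\Pr(\mathcal G_t)\ge\frac12$. Averaging over switchings shows that distinct entries of $X(t)$ are orthogonal as functions on $\mathcal G_t$. Hence $\EE[\varphi^2\,|\,\mathcal G_t]\le8$, and $\Pr(|\varphi|\le4)\ge\frac14$. This forces $|\EE\varphi|\le22$. Now let $z$ run over a $\frac14$-net of the sphere with at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Taking $r=30\sqrt n$, we get
\begin{equation}\label{eq:norm}
\Pr\bigl(\sigma\in\mathcal G_t\text{ and }\|X(t)\|>61\sqrt n\,\bigr)\,\le\,16^{-n}.
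\end{equation}
The same net argument shows that $\Pr(\|\sigma\circ M\|>61\sqrt n)\le16^{-n}$ for every fixed $M$ with entries in $[-2,2]$. Hence $\Pr(\mathcal G_0)\ge1-2\cdot16^{-n}$.

By (\ref{eq:crude}), $\|X\|$ changes by $O(1)$ in time $1/n$. So (\ref{eq:norm}) gives $\Pr(\mathcal G_{t+1/n})\ge\Pr(\mathcal G_t)-16^{-n}$. After $n^2$ steps we reach $\Pr(\mathcal G_n)\ge1-4^{-n}$.

Finally, let $\sigma\in\mathcal G_n$ and $\Lambda=\mathrm{diag}(\lambda_e)$. Let $H$ be the off-diagonal part of the Hessian of $\Phi(\cdot,a^\sigma)$ at a point of $\mathcal B_\sigma$. The matrix $\Lambda^{-1}H$ is dominated entrywise by $Q$, so its spectral radius is at most $\frac12$. It is similar to $\Lambda^{-1/2}H\Lambda^{-1/2}$. By (b), the Hessian is therefore at most $-\Lambda/2$. So the speed of the flow is at most $Cn\exp(-\beta^3t/2)$ as long as it stays in $\mathcal B_\sigma$. After time $n$ it travels a total distance $o(1)$. Hence it never leaves $\mathcal B_\sigma$, and it converges to a critical point with negative-definite Hessian.
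\end{proof}

By Lemma~\ref{lem:slice}, the limit is a nondegenerate local maximum of $L_u$ on the whole positive-definite cone.

\begin{proof}[Proof of Theorem~\ref{thm:ascent}]
Take $a^\sigma=a$, $\,J_e=[\frac34|a_e|,2]$ and $x_e^0=1$. For small $\beta$, the estimates (\ref{eq:crude}) give (a), and they give (b) with $\lambda_e=1/(2\kappa^2)$. The row and column sums of $Q$ are $O(\beta^2)$, so $\|Q\|\le\frac12$. Proposition~\ref{prop:trap} yields convergence to a local maximum $\hat X$ with sign pattern $\sigma$. By (\ref{eq:crude}), it satisfies $\hat X_e=\sigma_e|a_e|+O(\beta)$.

Put $M_e=\sigma_ea_e|a_e|$. Except with probability $16^{-n}$, we have $\|M\|\le61\sqrt n$, and then
\[
\sum_{i<j<k}\hat X_{ij}\hat X_{jk}\hat X_{ki}\cdot a_{ij}a_{jk}a_{ki}\,=\,\tfrac16\tr(M^3)+O(\beta n^3)\,=\,O(n^{5/2}+\beta n^3).
\]
On the other hand, $\sum(a_{ij}a_{jk}a_{ki})^2\ge\kappa^{-6}\binom n3$. So Lemma~\ref{lem:tv} applies.
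\end{proof}

The same proof works for $x_e^0=|a_e|$. Thus gradient ascent fails even when it starts from the correct absolute values.

A typical point of the cube has many small entries, and for those (\ref{eq:crude}) is too coarse. We shall flip only large entries, and use (\ref{eq:fine}) to hold the others in place.

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Write $a=\sigma\circ b$, where the $b_e$ are uniform in $[0,1]$ and independent of $\sigma$. Put $w_e=b_e+\beta$. Let $\eta=\eta(\kappa)$ be a small constant, chosen below, and assume $\beta\le\eta^2$. Fix a graph on $[n]$ with maximum degree at most $\eta^4n/20$ and at least $\eta^4n^2/50$ edges. Let $F_0$ be the set of its edges with $b_e\ge\frac12$. By Hoeffding's inequality, with probability tending to one, we have for all $i\ne j$:
\begin{equation}\label{eq:good}
\tau_{ij}:=\frac1n\sum_kb_{ik}^2b_{kj}^2\ge\frac1{10},\qquad\frac1n\sum_{k\ne i}w_{ik}^{-2}\le\frac2\beta,\qquad|F_0|\ge\frac{\eta^4n^2}{200}.
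\end{equation}
Fix such a $b$, and fix $F\subseteq F_0$ with $|F|\ge|F_0|/2$. For $e\in F$, take $J_e=[-2,-\frac34b_e]$ and $x_e^0=-b_e$. For $e\notin F$, take $J_e=[b_e-\eta\beta,\,b_e+\eta\beta]$ and $x_e^0=b_e$.

We check (a) and (b) with $\lambda_e=cw_e^2$. For $e\in F$ they follow from (\ref{eq:crude}). Let $U=e\notin F$ and $X\in\mathcal B_\sigma$. Every row satisfies $\frac1n\sum_k(X_{ik}-a_{ik})^2\le\eta^4$. Hence the entries of $Y-Y^*$ are $O(\eta^2)$ in $L^{12}(\nu)$, and by Lemma~\ref{lem:cavity} so are those of $Z-Z^*$. In the notation of (\ref{eq:fine}), this means
\[
\|x-y-(X_e-a_e)\|_{12}\le C\eta^2\beta,\qquad\|y\|_{12}\le Cw_e,\qquad\|\omega\|_6\le C\eta^4 .
\]
Lemma~\ref{lem:cavity} and (\ref{eq:good}) also give $\EE_*y^2=a_e^2+\beta^2\tau_e+O(\beta^2w_e)\ge cw_e^2$. We now use $|X_e-a_e|\le\eta\beta$ and the identity $x(y^2-x^2)=-2y^2(x-y)-3y(x-y)^2-(x-y)^3$. For large $n$, the formulas (\ref{eq:fine}) become
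\[
\partial_e\Phi=-2(X_e-a_e)\,\EE_*y^2+O(\eta^2\beta w_e^2)\qquad\text{and}\qquad\partial_e^2\Phi=-2\,\EE_*y^2+O(\eta w_e^2).
\]
For small $\eta$, these imply (a) and (b).

The row sums of $Q$ are $O(\beta^2/w_e^2)=O(1)$. By (\ref{eq:good}), the column sums are $O(\beta)$. Hence $\|Q\|\le C\sqrt\beta\le\frac12$. So, with probability at least $1-4^{-n}$ over $\sigma$, Proposition~\ref{prop:trap} yields a local maximum $\hat X^F\in\mathcal B_\sigma$. By Markov's inequality, with probability at least $1-2\cdot4^{-n}$ this happens for at least half of the allowed sets $F$. The matrices $\hat X^F$ are distinct, and at most $2^{n-1}$ of them share a distribution. This gives $2^{cn^2}$ distributions.

It remains to apply Lemma~\ref{lem:tv}. We have $(\hat X_e^F)^2-a_e^2=O(\beta)$, by (\ref{eq:crude}) for $e\in F$ and by the choice of $J_e$ otherwise. Let $\{i,j\}\in F$. By (\ref{eq:good}) and the degree bound, at least $n/20$ indices $k$ satisfy $b_{ik}b_{jk}\ge\frac15$ and $\{i,k\},\{j,k\}\notin F$. On such a triangle, the products of the entries of $\hat X^F$ and of $a$ have opposite signs, and the latter has absolute value at least $\frac1{10}$. There are at least $|F|n/20\ge cn^3$ such triangles.
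\end{proof}

All local maxima found here are nondegenerate, so they persist when $u$ is replaced by the empirical distribution of a large enough sample.

We close with two questions that our methods leave open. The first is how large $\beta$ may be. Our proofs need a small constant. For larger $\beta$ a random sign pattern can push the kernel out of the model, so the boundary will play a role. The second is whether Theorem~\ref{thm:ascent} extends to kernels and starting points with many small entries, and to the EM algorithm of \cite{GKFT}.

\end{document}
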